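\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\xbar}{\bar{x}}

\title{Regular Newton Systems on Phylogenetic Tree Space:\\
$2d$ Equations Are Necessary, and Suffice for Polynomial Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what Pinta's theory of Newton-type methods in quasi-metric spaces can achieve on the $d$-dimensional Billera--Holmes--Vogtmann space of phylogenetic trees. Call a system of $n$ real equations regular if it is continuous and uniformly Newton differentiable, with bounded quasi-inverses. A regular system exists near a tree with $d-k$ interior edges if and only if $n\ge d+k$. On the whole space, or near the star tree, this means $n\ge 2d$. For every such $n$, the best condition number $\kappa$ satisfies $1+\log\kappa\asymp 1+(d\log d)/n$. In particular, it is polynomial in $d$ already at $n=2d$. The main ingredient is an embedding theorem: every union of $V$ nonnegative coordinate orthants of dimension $d$ embeds in $\R^{2d}$ with distortion polynomial in $d$ and $V^{1/d}$. Finally, the strong invertibility hypothesis of Pinta's Kantorovich-type theorem cannot be met on tree space for any $n$.
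\end{abstract}

\section{Introduction}

In Euclidean space, Newton's method is applied to as many equations as there are unknowns. On a singular space, it is not clear what the right number of equations is. Motivated by phylogenetics, Pinta~\cite{Pinta} developed a Newton-type method and a Kantorovich-type theorem for maps from a quasi-metric space to $\R^n$. The role of an invertible derivative is played by a pseudo-linear map with a quasi-inverse, and the number $n$ is left free. The only non-Euclidean example worked out there is one-dimensional.

We study the reach of this theory on the tree space $\T_d$ of Billera, Holmes and Vogtmann~\cite{BHV}, which is made of $(2d+1)!!$ orthants of dimension $d$. We consider \emph{regular} systems, that is, continuous and uniformly Newton differentiable maps whose quasi-inverses are bounded. Theorem~\ref{thm:main} shows that each edge missing from a tree costs exactly one additional equation near that tree. Near the star tree one therefore needs $n\ge2d$. For all such $n$, the best condition number $\kappa_n(d)$ satisfies
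\begin{equation*}
  \tfrac13\,(d/4)^{d/(8n)}\le\kappa_n(d)\le C\,d^{\,Cd/n},
\end{equation*}
where $C$ is an absolute constant. We also show that the Kantorovich-type theorem~\cite[Theorem~5.6]{Pinta} has no instance whose ambient space is $\T_d$.

The number $\kappa_n(d)$ turns out to be the least distortion of an embedding of $\T_d$ in $\R^n$. Euclidean representations of sets of trees are in common use, and their distortion is a practical concern, see Smith~\cite{Smith}. Amenta et al.~\cite{AGPS} showed that the split coordinates, of which there are exponentially many, have distortion at most $\sqrt2$. The tropical Grassmannian of Speyer and Sturmfels~\cite{SS} realizes $\T_d$ in dimension $O(d^2)$.

Two general methods reduce the dimension further. Random linear maps embed a union of $V$ subspaces of dimension $d$ in dimension $O(d+\log V)$ with bounded distortion~\cite{BDDW,BD}. Generic linear maps embed closed $d$-dimensional semialgebraic sets in $\R^{2d+1}$ with finite distortion~\cite{BFJ}. Breiding et al.\ compare the two approaches in~\cite[Section~2]{BGMV}. Neither gives a useful estimate at the critical dimension. The usual union bound for a random linear map carries the factor $V^{2/(n-2d+1)}$, which for tree space at $n=2d$ is $\exp(\Theta(d\log d))$. The thick embeddings of Gromov and Guth~\cite{GG} are nonlinear, but their constants depend on the dimension and on the local degree of the complex, and both grow here.

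Our main construction, Theorem~\ref{thm:embedding}, gives distortion $(2dV^{1/d})^{O(1)}$ in dimension exactly $2d$ for every union of $V$ nonnegative coordinate orthants of dimension $d$. To our knowledge, no polynomial bound in this dimension was known for tree space, or for the set of $d$-sparse vectors. The construction borrows two classical ideas. One is the family of shifted staircase functions in the Kolmogorov--Ostrand superposition theorem~\cite{Ostrand}. The other is the superposition of widely separated scales in Assouad's embedding theorem~\cite{Assouad}. The lower bound on $n$ is van Kampen's nonembeddability theorem~\cite{vK}, applied to a product of tripods inside tree space, and we give its proof by the Borsuk--Ulam theorem~\cite{Matousek}. The lower bound on $\kappa_n(d)$ and the upper bound for $n\ge4d$ use standard packing and net arguments.

The rest of this section fixes the definitions. The second section relates quasi-inverses to embeddings, and the third proves the lower bounds. The embeddings are constructed in the fourth section, which uses none of the Newton-type notions. The fifth section assembles the main theorem, the sixth gives an example of the resulting iteration, and the last one discusses limitations.

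\subsection{Definitions and Basic Properties}

Throughout, $d,n\ge1$, the norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and a maximum over the empty set is $0$. The \emph{distortion} of an injective map $\Phi$ between metric spaces is $\Lip(\Phi)\Lip(\Phi^{-1})$.

\begin{definition}[Orthant Spaces]
Let $E$ be a finite set and let $\mathcal K$ be a family of $V\ge1$ subsets of $E$, each of size $d$. The set
\begin{equation*}
  X=\{x\in[0,\infty)^E~|~\supp x\subseteq\sigma\text{ for some }\sigma\in\mathcal K\}
\end{equation*}
is an \emph{orthant space of dimension $d$ with $V$ orthants}. A \emph{face} is a nonempty subset of a member of $\mathcal K$.
\end{definition}

\begin{definition}[Tree Space]
A \emph{split} is a partition of a fixed set of $d+3$ leaves into two sides, each of size at least $2$. Two splits are \emph{compatible} if a side of one is disjoint from a side of the other. \emph{Tree space} $\T_d$ is the orthant space in which $E$ is the set of splits and $\mathcal K$ consists of the maximal sets of pairwise compatible splits. It carries the induced length metric $\dist$.
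\end{definition}

The positive coordinates of a point of $\T_d$ are the interior edge lengths of an unrooted tree. The tree is \emph{binary} if it has $d$ interior edges, and the origin is the \emph{star tree}. By~\cite{BHV}, $\T_d$ is a complete CAT(0) space with $(2d+1)!!\le(3d)^d$ orthants. The path from $x$ to $y$ through their coordinatewise minimum gives the estimate of~\cite{AGPS},
\begin{equation}\label{eq:sqrt2}
  \|x-y\|\le\dist(x,y)\le\sqrt2\,\|x-y\|.
\end{equation}

Suppose that $\xbar$ has $d-k$ interior edges, and that its vertices of degree greater than $3$ have degrees $k_1+3,\dots,k_l+3$. Then $k_1+\dots+k_l=k$. A nearby tree is obtained by changing the existing lengths and resolving these vertices independently. Thus, near the origin, $\T_d-\xbar$ coincides with
\begin{equation}\label{eq:local}
  \R^{d-k}\times\T_{k_1}\times\dots\times\T_{k_l}.
\end{equation}

We next recall~\cite[Definitions~2.1, 2.2 and~5.1]{Pinta}, specialized to $\T_d$.

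\begin{definition}[Inversely Compatible Maps]
A map $H:\T_d\times\T_d\to\R^n$ with $H(x,x)=0$ is \emph{inversely compatible} if there are a \emph{quasi-inverse} $H^-:\T_d\times\R^n\to\T_d$ and a number $m$ such that $H^-(x,0)=x$ and
\begin{equation}\label{eq:compatible}
  \dist(H^-(x,v),H^-(y,w))\le m\|v-w-H(x,y)\|
\end{equation}
for all $x,y,v,w$. The least such $m$ is denoted by $\||H^-\||$. The map $H$ is \emph{strongly inversely compatible} if, in addition, $H(x,H^-(x,v))=v$ for all $x$ and $v$.
\end{definition}

\begin{definition}[Regular Systems]
A \emph{regular system of $n$ equations} on an open set $U\subseteq\T_d$ is a continuous map $F:U\to\R^n$, together with nonempty sets $\mathcal HF(x)$, $x\in U$, of inversely compatible maps with chosen quasi-inverses, such that the following hold.
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation*}
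  \|F(y)-F(x)-H(x,y)\|\le\varepsilon\dist(x,y)
\end{equation*}
whenever $x,y\in U$, $\dist(x,y)\le\delta$ and $H\in\mathcal HF(x)$.
\item The number $\Omega=\sup\{\||H^-\||~|~x\in U,\ H\in\mathcal HF(x)\}$ is finite.
\end{enumerate}
Its \emph{condition number} is $\Omega\Lip(F)$. We write $\kappa_n(d)$ for the infimum of the condition numbers of regular systems of $n$ equations on neighborhoods of the star tree, with $\inf\emptyset=\infty$.
\end{definition}

Condition (a) is uniform Newton differentiability~\cite[Definition~3.2]{Pinta}. Both (a) and (b) are hypotheses of~\cite[Theorem~5.6]{Pinta}, and continuity at the limit of the iterates is needed there to conclude that it is a root. For an invertible linear map $T$ on Euclidean space, with its usual quasi-inverse, the condition number is $\|T\|\|T^{-1}\|$.

\begin{remark}
In~\cite{Pinta}, the error in (a) is printed as $F(x)-F(y)-H(x,y)$. We use the sign that agrees with the model $H(x,y)=T(y-x)$ and with the step $x\mapsto H^-(x,-F(x))$. Replacing $H$ by $-H$ and $H^-(x,v)$ by $H^-(x,-v)$ exchanges the two conventions. It preserves (strong) inverse compatibility and $\||H^-\||$, so Theorem~\ref{thm:main} holds under either one.
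\end{remark}

We use two extension theorems. By McShane~\cite{McShane}, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. By Lang and Schroeder~\cite[Theorem~A]{LS}, a $1$-Lipschitz map from a subset of $\R^n$ to a complete CAT(0) space extends to a $1$-Lipschitz map on $\R^n$.

\section{Algebraic Constructs on Tree Space}

We first record what the existence of a quasi-inverse implies.

\begin{lemma}\label{lem:basic}
Let $H$ be inversely compatible and let $m=\||H^-\||$. Then $\dist(x,y)\le m\|H(x,y)\|$, and $H^-(x,\cdot)$ is an $m$-Lipschitz surjection from $\R^n$ onto $\T_d$. If $H$ is strongly inversely compatible, this surjection is a bijection.
\end{lemma}
\begin{proof}
In~\eqref{eq:compatible}, take in turn $v=w=0$, then $x=y$, and then $v=H(x,y)$ with $w=0$. In the strong case, $H(x,\cdot)$ is a left inverse of $H^-(x,\cdot)$.
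\end{proof}

For a regular system, with $\varepsilon$ and $\delta$ as in (a), it follows that
\begin{equation}\label{eq:colip}
  (1-\varepsilon\Omega)\dist(x,y)\le\Omega\|F(x)-F(y)\|
  \quad\text{whenever }\dist(x,y)\le\delta.
\end{equation}
In particular, $F$ is locally injective. The next lemma goes in the opposite direction. Call $\Phi$ \emph{noncontracting} if $\dist(x,y)\le\|\Phi(x)-\Phi(y)\|$ on its domain.

\begin{lemma}\label{lem:inverse}
Let $n\ge d$, let $A\subseteq\T_d$, and let $\Phi:A\to\R^n$ be noncontracting. Assume that $A=\T_d$ or that $\Phi(A)$ is bounded. Then $\Phi$ has an extension to $\T_d$ with a $1$-Lipschitz left inverse $\pi:\R^n\to\T_d$. The formulas
\begin{equation*}
  H(x,y)=\Phi(y)-\Phi(x),\qquad H^-(x,v)=\pi(\Phi(x)+v)
\end{equation*}
define an inversely compatible map with $\||H^-\||\le1$. In particular, if $A$ is open and $\Phi|_A$ is $D$-Lipschitz, then $\Phi|_A$ is a regular system with condition number at most $D$.
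\end{lemma}
\begin{proof}
If $A\ne\T_d$, partition $\T_d\setminus A$ into countably many bounded sets, each contained in one orthant. Map these sets isometrically into $\R^n$, one after another. At each step, the domain and the image constructed so far are bounded, so a large enough translation of the new piece keeps the map noncontracting.

The inverse of the resulting map is $1$-Lipschitz, and the Lang--Schroeder theorem extends it to $\pi$. Inequality~\eqref{eq:compatible} with $m=1$ is the Lipschitz property of $\pi$. For the last claim take $\mathcal H\Phi(x)=\{H\}$, for which the error in (a) is zero.
\end{proof}

\begin{proposition}\label{prop:distortion}
The number $\kappa_n(d)$ is the infimum of the distortions of embeddings of $(\T_d,\dist)$ in $\R^n$. It is unchanged if only systems defined on all of $\T_d$ are allowed.
\end{proposition}
\begin{proof}
An embedding of finite distortion $D$ forces $n\ge d$, and can be scaled to be noncontracting and $D$-Lipschitz. By Lemma~\ref{lem:inverse}, it is then a regular system on $\T_d$ with condition number at most $D$.

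Conversely, let $F$ be a Lipschitz regular system near $0$. The maps $F_t(x)=(F(tx)-F(0))/t$ are $\Lip(F)$-Lipschitz, and their domains exhaust $\T_d$ as $t\downarrow0$. By the Arzel\`a--Ascoli theorem, they converge along a sequence to a $\Lip(F)$-Lipschitz map $\Phi$ on $\T_d$. Since $\varepsilon$ in~\eqref{eq:colip} is arbitrary, $\dist(x,y)\le\Omega\|\Phi(x)-\Phi(y)\|$. Thus $\Phi$ has distortion at most $\Omega\Lip(F)$.
\end{proof}

\section{Lower Bounds}

The first obstruction is topological.

\begin{proposition}[Number of Equations]\label{prop:dimension}
Let $\xbar\in\T_d$ have $d-k$ interior edges. If a neighborhood of $\xbar$ admits a continuous injection into $\R^n$, then $n\ge d+k$.
\end{proposition}
\begin{proof}
For every $m\ge1$, we construct a continuous map $\theta_m:\R^{2m}\to\T_m$ with $\theta_m(0)=0$ and $\theta_m(\xi)\ne\theta_m(-\xi)$ for $\xi\ne0$. Identify $\R^{2m}$ with the real $m\times3$ matrices whose rows sum to zero, and put
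\begin{equation*}
  y_{ij}(\xi)=\Big(\xi_{ij}-\max_{j'\ne j}\xi_{ij'}\Big)_+.
\end{equation*}
Each row of $y$ has at most one positive entry. Suppose that $y(\xi)=y(-\xi)$. No entry of a row of $\xi$ is both its strict maximum and its strict minimum, so $y(\xi)=0$. Then the maximum and the minimum of each row are both attained at least twice, and hence $\xi=0$.

Name the leaves $1,\dots,m,a_1,a_2,a_3$. For nonempty $I\subseteq\{1,\dots,m\}$ and $j\in\{1,2,3\}$, give the split with side $I\cup\{a_j\}$ the length
\begin{equation*}
  \Big(\min_{i\in I}y_{ij}-\max_{i\notin I}y_{ij}\Big)_+,
\end{equation*}
and give all other splits length $0$. This attaches leaf $i$ to a tripod, at the point described by the $i$th row of $y$. The sides $I\cup\{a_j\}$ of positive length are nested for equal $j$ and disjoint for different $j$, so we obtain a point $\theta_m(\xi)\in\T_m$. For fixed $j$, the sum of the lengths over all $I\ni i$ is $y_{ij}$. Thus $\theta_m(\xi)$ determines $y(\xi)$, and $\theta_m$ has the required properties.

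By~\eqref{eq:local}, the product of $\theta_{k_1},\dots,\theta_{k_l}$ and the identity of $\R^{d-k}$ maps a small sphere in $\R^{d+k}$ into the given neighborhood, and identifies no antipodal pair. The same holds after composing with the injection. The Borsuk--Ulam theorem now gives $n\ge d+k$.
\end{proof}

The second obstruction is the number of well separated trees in a ball.

\begin{proposition}[Conditioning]\label{prop:packing}
Every embedding of $(\T_d,\dist)$ in $\R^n$ has distortion $D\ge\frac13(d/4)^{d/(8n)}$.
\end{proposition}
\begin{proof}
Since $D\ge1$, we may assume $d>4$. Let $h=\lceil d/4\rceil$. As $4h\le d+3$, we can choose distinct leaves $a_1,\dots,a_{2h},b_1,\dots,b_{2h}$. To a permutation $\omega$ of $\{1,\dots,2h\}$ associate the tree whose interior edges have length $1$ and sides $\{a_i,b_{\omega(i)}\}$. Its distance from the origin is $\sqrt{2h}$.

At most $\binom{2h}{h}h!=(2h)!/h!$ permutations agree with a given one in $h$ or more places. A greedy choice therefore gives $h!$ permutations, any two of which differ in more than $h$ places. By~\eqref{eq:sqrt2}, their trees have mutual distances at least $\sqrt{2h}$. Comparing volumes of balls in $\R^n$ gives
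\begin{equation*}
  (3D)^n\ge(2D+1)^n\ge h!\ge h^{h/2}\ge(d/4)^{d/8}.\qedhere
\end{equation*}
\end{proof}

The third obstruction is not removed by adding equations.

\begin{proposition}[Strong Inverse Compatibility]\label{prop:strong}
For every $n$, there is no Lipschitz bijection $\pi:\R^n\to\T_d$.
\end{proposition}
\begin{proof}
Suppose that $\pi$ exists. Translate so that $\pi(0)=0$, and write $\phi=\pi^{-1}$. Comparing Hausdorff dimensions gives $n\ge d$. Since $\pi$ embeds every closed ball, comparing topological dimensions gives $n=d$. It also shows that no ball is mapped into the $(d-1)$-dimensional set of nonbinary trees.

For a closed maximal orthant $O$, let $O^\circ$ be the set of its binary trees, which is open in $\T_d$. Let $A_O$ be the closure of $\phi(O^\circ)$. These finitely many nonempty closed sets cover $\R^d$, and $\pi(A_O)\subseteq O$.

Let $v\in A_O$, let $y=\pi(v)$, and let $B$ be any closed ball centered at $v$. Choose an open Euclidean ball $W$ around $y$ that misses $\pi(\partial B)$. The intersection of $\pi(B)$ with the convex set $W\cap O^\circ$ is relatively closed by compactness, open by invariance of domain, and nonempty because $v\in A_O$. Hence it is all of $W\cap O^\circ$. Since $\pi(B\cap A_O)$ is compact, we obtain
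\begin{equation}\label{eq:sheet}
  \phi(W\cap O)\subseteq B\cap A_O.
\end{equation}
Thus $\pi(A_O)$ is relatively open in $O$, and $\phi|_O$ is continuous at every point of $\pi(A_O)$.

An orthant that meets an open ray $\{ty~|~t>0\}$ contains it. As the sets $\pi(A_O)$ cover $\T_d$, the map $t\mapsto\phi(ty)$ is continuous on $(0,\infty)$. The set $\{t>0~|~\phi(ty)\in A_O\}$ is therefore closed, and it is open by~\eqref{eq:sheet}. So every $\pi(A_O)$ is invariant under positive dilations.

Call $O$ \emph{central} if $0\in A_O$. In that case $\pi(A_O)$ contains a neighborhood of $0$ in $O$, so it equals $O$, and $\phi|_O$ is continuous. Suppose that $O$ is central and that $v\in A_O\cap A_{O'}$. The points $\phi(t\pi(v))$ lie in $A_{O'}$ and tend to $0$ as $t\downarrow0$, so $O'$ is central too. Some orthant is central and $\R^d$ is connected, so all orthants are central. Hence $\phi:\T_d\to\R^d$ is a continuous injection. This contradicts Proposition~\ref{prop:dimension} with $k=d$.
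\end{proof}

\section{Embeddings of Orthant Spaces}

In this section, orthant spaces carry the Euclidean distance of $\R^E$.

\begin{theorem}[Embedding in Dimension $2d$]\label{thm:embedding}
Every orthant space of dimension $d$ with $V$ orthants has a positively homogeneous embedding in $\R^{2d}$ with distortion at most $(2dV^{1/d})^{128}$.
\end{theorem}

The first $d$ coordinates of the embedding will record the sorted entries of a point. The other $d$ must separate points with the same sorted entries. A random choice prevents three mutually distant points from landing close together. Only pairs then remain, and one bit separates a pair. To keep this bit from being cancelled, we arrange that one coordinate takes values close to a lattice, and we write the bit halfway between lattice points. Such a coordinate is always available, because after normalization there are only $d-1$ parameters and each spoils at most one coordinate.

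\subsection{Flag Coordinates and Staircases}

From now until the end of the proof, $|\cdot|$ denotes the maximum norm. A \emph{flag} is a sequence of faces $p=(p_1\subset\dots\subset p_d)$ in which $p_j$ has $j$ elements. The set $P$ of flags has $d!\,V$ elements. In the vector space with one basis vector $\mathbf e_\sigma$ for each face $\sigma$, put
\begin{equation*}
  [\lambda,p]=\sum_{j=1}^d\lambda_j\mathbf e_{p_j},\qquad
  Y=\{[\lambda,p]~|~\lambda\in[0,\infty)^d,\ p\in P\}.
\end{equation*}
Let $\beta$ be the linear map sending $\mathbf e_\sigma$ to the indicator vector of $\sigma$. Decomposing a point of $X$ into its level sets shows that $\beta:Y\to X$ is a bijection, with inverse
\begin{equation*}
  (\beta^{-1}x)_\sigma=\Big(\min_{i\in\sigma}x_i-\max_{i\notin\sigma}x_i\Big)_+.
\end{equation*}
For $z,w\in Y$, the vector $z-w$ has at most $2d$ nonzero coordinates. Consequently,
\begin{equation}\label{eq:flags}
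  \tfrac12|z-w|\le\|\beta z-\beta w\|\le2d^{3/2}|z-w|.
\end{equation}

If $z=[\lambda,p]$, then $\lambda_j$ is the largest $z_\sigma$ over the faces of size $j$. Hence
\begin{equation}\label{eq:base}
  |\lambda-\mu|\le\big|[\lambda,p]-[\mu,q]\big|,
  \quad\text{with equality if }p=q.
\end{equation}
For points with the same $\lambda$, we write
\begin{equation*}
  \rho_\lambda(p,q)=\big|[\lambda,p]-[\lambda,q]\big|=\max\{\lambda_j~|~p_j\ne q_j\}.
\end{equation*}

Fix the parameters
\begin{equation*}
  Q=2dV^{1/d},\qquad M=\lceil32Q^6\rceil,\qquad R=16dM.
\end{equation*}
Both $d$ and $(\#P)^{1/d}$ are at most $Q/2$, and $Q\ge2$. It follows that
\begin{equation}\label{eq:R}
  256d^3\le R\le264Q^7\le Q^{16}
\end{equation}
and
\begin{equation}\label{eq:entropy}
  (\#P)^{3/d}\,4dR\log R\le2Q^5M\log R\le32Q^5M\log Q<M^2.
\end{equation}

Call the elements of $\mathcal L=\{R^b~|~b\in\mathbb Z\}$ \emph{levels}. For $c=1,\dots,d$, define a staircase $\psi_c:[0,\infty)\to[0,\infty)$ as follows. Put $\psi_c(0)=0$. For each level $s$, divide $[s/R,s]$ into $d$ equal subintervals. On the $c$th subinterval, let $\psi_c$ increase affinely from $s/R$ to $s$. On the earlier ones let it equal $s/R$, and on the later ones let it equal $s$.

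Each $\psi_c$ is nondecreasing and $d$-Lipschitz, fixes all levels, and satisfies $\psi_c(Rt)=R\psi_c(t)$. In particular,
\begin{equation}\label{eq:level}
  \psi_c(t)=s\in\mathcal L\quad\Longrightarrow\quad s/R<t<Rs.
\end{equation}

\begin{definition}
The index $c$ is \emph{at rest} at $\lambda$ if $\psi_c(\lambda_j)\in\mathcal L\cup\{0\}$ for all $j$.
\end{definition}

\begin{lemma}\label{lem:rest}
If $|\lambda|=1$, then some index is at rest at $\lambda$.
\end{lemma}
\begin{proof}
For each $t\ge0$, there is at most one $c$ with $\psi_c(t)\notin\mathcal L\cup\{0\}$, and for $t=1$ there is none. Since some $\lambda_j$ equals $1$, at most $d-1$ indices are excluded.
\end{proof}

\subsection{Removing Triple Points}

Given integers $g_c(\sigma)\in\{1,\dots,M\}$, define $G:Y\to\R^d$ by
\begin{equation*}
  G_c(z)=\sum_\sigma g_c(\sigma)\,\psi_c(z_\sigma).
\end{equation*}
Then $G(Rz)=RG(z)$, and $G$ is $L$-Lipschitz with $L=2d^2M=dR/8$. Moreover,
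\begin{equation}\label{eq:difference}
  G_c[\lambda,p]-G_c[\lambda,q]
  =\sum_{j:\,p_j\ne q_j}\big(g_c(p_j)-g_c(q_j)\big)\psi_c(\lambda_j).
\end{equation}

\begin{lemma}\label{lem:triple}
The integers $g_c(\sigma)$ can be chosen so that the following holds for every level $s$, every $\lambda$, and all flags $p,q,r$. If the three mutual $\rho_\lambda$-distances of $p,q,r$ lie in $[s/R,Rs]$, then the set $\{G[\lambda,p],G[\lambda,q],G[\lambda,r]\}$ has diameter at least $s/(4R)$.
\end{lemma}
\begin{proof}
By scaling, it suffices to treat $s=R$. The three distances then lie in $[1,R^2]$, and the required diameter is $1/4$. If $\lambda_j>R^2$, then $p_j=q_j=r_j$, so replacing $\lambda_j$ by $0$ changes neither the distances nor the differences~\eqref{eq:difference}. We may thus assume $\lambda\in[0,R^2]^d$.

We first reduce to finitely many events. On $[1/R,R^2]$, the continuous nondecreasing function $\sum_c\log\psi_c$ increases by $3d\log R$. Hence there is a set $\mathcal N\subseteq\{0\}\cup[1/R,R^2]$ of at most $4dR\log R$ points, containing $0$, $1/R$, $1$ and $R^2$, such that this function increases by at most $1/R$ between consecutive positive points. The same bound then holds for each $\log\psi_c$.

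Round each $\lambda_j$ down to $\mu_j\in\mathcal N$. The three $\rho_\mu$-distances are still at least $1$, and
\begin{equation*}
  0\le\psi_c(\lambda_j)-\psi_c(\mu_j)\le\frac2R\max\{1,\psi_c(\mu_j)\}.
\end{equation*}
When $p_j\ne q_j$, the maximum on the right is at most $\psi_c(\rho_\mu(p,q))$. Since $2dM/R=1/8$, the rounding changes~\eqref{eq:difference} by at most $\frac18\psi_c(\rho_\mu(p,q))$. If the diameter in the statement is less than $1/4$, we conclude that
\begin{equation}\label{eq:bad}
  \big|G_c[\mu,p]-G_c[\mu,q]\big|<\tfrac38\,\psi_c(\rho_\mu(p,q))
\end{equation}
for every $c$, and likewise for the other two pairs.

Now choose all $g_c(\sigma)$ independently and uniformly. Fix $c$, a vector $\mu\in\mathcal N^d$, and flags $p,q,r$ at mutual $\rho_\mu$-distances at least $1$. Among the indices $j$ for which $p_j,q_j,r_j$ are not all equal, take one with $\mu_j$ largest. After renaming the flags, $r_j\notin\{p_j,q_j\}$, and then $\rho_\mu(p,r)=\mu_j$.

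Given all other variables, the inequality~\eqref{eq:bad} for $(p,r)$ confines the integer $g_c(r_j)$ to an interval of length $3/4$. Its conditional probability is therefore at most $1/M$. The inequality for $(p,q)$ does not involve $g_c(r_j)$. It also has probability at most $1/M$, by the same argument at an index attaining $\rho_\mu(p,q)$. So both hold with probability at most $M^{-2}$, and they hold for all $c$ with probability at most $M^{-2d}$.

By~\eqref{eq:entropy}, the probability that this happens for some $\mu,p,q,r$ is at most
\begin{equation*}
  (\#P)^3(4dR\log R)^dM^{-2d}<1.\qedhere
\end{equation*}
\end{proof}

\subsection{Separating Double Points}

Fix $G$ as in Lemma~\ref{lem:triple}, and fix a linear order on the faces. Let $Y_c$ be the set of points $[\lambda,p]$ such that $c$ is at rest at $\lambda$.

Suppose that $c$ is at rest at $\lambda$ and that $s$ is a level. Write $q\prec_s p$ if
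\begin{enumerate}[(i)]
\item $q_j=p_j$ whenever $\psi_c(\lambda_j)>s$, and
\item the list of the $q_j$ with $\psi_c(\lambda_j)=s$ strictly precedes the corresponding list of the $p_j$ in lexicographic order.
\end{enumerate}
We suppress the dependence on $c$ and $\lambda$. The relation $\prec_s$ is transitive. Since $\psi_c$ is nondecreasing,
\begin{equation}\label{eq:order}
  q\prec_s p\ \text{ or }\ p\prec_s q
  \quad\Longleftrightarrow\quad\psi_c(\rho_\lambda(p,q))=s.
\end{equation}

For $z=[\lambda,p]\in Y_c$, define
\begin{equation*}
  \gamma_{c,s}(z)=\max_{q\prec_s p}\Big(\frac{s}{8R}-\big|G(z)-G[\lambda,q]\big|\Big)_+,
  \qquad
  \Gamma_c(z)=\sum_{s\in\mathcal L}\gamma_{c,s}(z).
\end{equation*}
The set of flags $q$ in the maximum is determined by the two sets of faces
\begin{equation}\label{eq:labels}
  \{\sigma~|~\psi_c(z_\sigma)>s\},\qquad\{\sigma~|~\psi_c(z_\sigma)=s\}.
\end{equation}
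Thus $\gamma_{c,s}(z)$ does not depend on the flag used to represent $z$. It vanishes unless $s$ is one of the numbers $\psi_c(\lambda_j)$. So the sum has at most $d$ nonzero terms, and $\Gamma_c(0)=0$.

\begin{lemma}\label{lem:lipschitz}
The function $\Gamma_c$ is $4dL$-Lipschitz on $Y_c$.
\end{lemma}
\begin{proof}
Let $z,w\in Y_c$. At most $2d$ levels contribute to $\Gamma_c(z)-\Gamma_c(w)$, so it suffices to bound each contribution by $2L|z-w|$.

If the sets~\eqref{eq:labels} are the same for $z$ and $w$, the two maxima run over the same flags. The bound then follows from~\eqref{eq:base} and the Lipschitz property of $G$. Otherwise, for some $\sigma$, the numbers $\psi_c(z_\sigma)$ and $\psi_c(w_\sigma)$ are distinct elements of $\mathcal L\cup\{0\}$, and the larger is at least $s$. They differ by at least $s/2$, so $|z-w|\ge s/(2d)$. Since $0\le\gamma_{c,s}\le s/(8R)$, the bound holds again.
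\end{proof}

Extend each $\Gamma_c$ to $Y$ by McShane's theorem, and put
\begin{equation*}
  \widetilde G=G+4R^{-4}\,\Gamma,\qquad\Gamma=(\Gamma_1,\dots,\Gamma_d).
\end{equation*}
The correction $4R^{-4}\Gamma$ is $2d^2R^{-3}$-Lipschitz. In particular, $\widetilde G$ is $2L$-Lipschitz, and $\widetilde G(0)=0$.

\begin{lemma}\label{lem:separation}
If $|\lambda|=1$, then for all flags $p,q$,
\begin{equation*}
  \big|\widetilde G[\lambda,p]-\widetilde G[\lambda,q]\big|\ge\frac{\rho_\lambda(p,q)}{4R^6}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $z=[\lambda,p]$ and $w=[\lambda,q]$ be distinct. By Lemma~\ref{lem:rest}, some index $c$ is at rest at $\lambda$. Then $s=\psi_c(|z-w|)$ is a level, and $|z-w|<Rs$ by~\eqref{eq:level}. By~\eqref{eq:order}, we may assume $q\prec_s p$. Put
\begin{equation*}
  \Delta=|G(z)-G(w)|,\qquad\tau=\frac{s}{8R},\qquad u=\frac{s}{R^5}.
\end{equation*}
It suffices to prove $|\widetilde G(z)-\widetilde G(w)|\ge u/4$.

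If $\Delta\ge\tau/(8d)$, the correction is too small to matter. Indeed, by~\eqref{eq:R},
\begin{equation*}
  |\widetilde G(z)-\widetilde G(w)|
  \ge\frac{s}{64dR}-\frac{2d^2s}{R^2}\ge\frac{s}{128dR}\ge\frac u4.
\end{equation*}

Assume now that $\Delta<\tau/(8d)$. We estimate $\Gamma_c(z)-\Gamma_c(w)$ level by level.

At the level $s$, the flag $q$ occurs in the maximum for $z$, so $\tau-\Delta\le\gamma_{c,s}(z)\le\tau$. We claim that $\gamma_{c,s}(w)=0$. Otherwise there is $r\prec_s q$ with $|G(w)-G[\lambda,r]|<\tau$. By transitivity, \eqref{eq:order} and~\eqref{eq:level}, the mutual distances of $p,q,r$ lie in $[s/R,Rs]$. Their images under $G$ have diameter less than $2\tau=s/(4R)$, which contradicts Lemma~\ref{lem:triple}.

At a level $s'>s$, the points $z$ and $w$ have the same sets~\eqref{eq:labels}. They also have the same $\lambda$, so the two maxima involve the same points $G[\lambda,r]$. Hence $|\gamma_{c,s'}(z)-\gamma_{c,s'}(w)|\le\Delta$. At most $d-1$ such levels contribute.

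The levels $s'<s$ contribute at most $\sum_{s'<s}s'/(8R)=\tau/(R-1)\le\tau/8$ in absolute value. Altogether,
\begin{equation*}
  |\Gamma_c(z)-\Gamma_c(w)-\tau|\le d\Delta+\tau/8\le\tau/4.
\end{equation*}
Since $4R^{-4}\tau=u/2$, this gives
\begin{equation}\label{eq:half}
  4R^{-4}\big(\Gamma_c(z)-\Gamma_c(w)\big)\in[3u/8,\,5u/8].
\end{equation}

On the other hand, $u$ is a level and $c$ is at rest. So every $\psi_c(\lambda_j)$ is either an integer multiple of $u$ or at most $u/R$. By~\eqref{eq:difference}, the number $G_c(z)-G_c(w)$ lies within $dMu/R=u/16$ of $u\mathbb Z$. Together with~\eqref{eq:half}, this shows that $\widetilde G_c(z)-\widetilde G_c(w)$ has distance at least $5u/16$ from $u\mathbb Z$, and in particular from $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
Put $\widehat G(0)=0$ and $\widehat G(z)=|z|\,\widetilde G(z/|z|)$ for $z\ne0$. If $0<|z|\le|w|$, then
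\begin{equation*}
  |\widehat G(z)-\widehat G(w)|
  \le2L|z|\left|\frac{z}{|z|}-\frac{w}{|w|}\right|+2L(|w|-|z|)
  \le6L|z-w|.
\end{equation*}
Also $|\widehat G(w)|\le2L|w|$. As $6L\le dR$, the map $\widehat G$ is $dR$-Lipschitz. Since $|[\lambda,p]|=|\lambda|$, it satisfies the inequality of Lemma~\ref{lem:separation} for every $\lambda$. Define
\begin{equation*}
  \Psi:Y\to\R^{2d},\qquad\Psi[\lambda,p]=\big(dR\,\lambda,\ \widehat G[\lambda,p]\big).
\end{equation*}
By~\eqref{eq:base}, $\Psi$ is well defined and $dR$-Lipschitz.

For the lower bound, let $z=[\lambda,p]$, $w=[\mu,q]$ and $\delta=|\Psi(z)-\Psi(w)|$. The point $w'=[\lambda,q]$ satisfies $|w-w'|=|\lambda-\mu|\le\delta/(dR)$. Hence $|\widehat G(z)-\widehat G(w')|\le2\delta$, and so $|z-w'|\le8R^6\delta$. It follows that $|z-w|\le9R^6\delta$.

Thus $\Psi$ has distortion at most $9dR^7$ in the maximum norms. By~\eqref{eq:flags} and~\eqref{eq:R}, the distortion of $\Psi\circ\beta^{-1}$ in the Euclidean norms is at most
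\begin{equation*}
  4d^{3/2}\cdot\sqrt{2d}\cdot9dR^7\le R^8\le Q^{128}.\qedhere
\end{equation*}
\end{proof}

The theorem also applies to the basic model of compressed sensing.

\begin{corollary}
For $1\le d\le m$, the set of vectors in $\R^m$ with at most $d$ nonzero entries embeds in $\R^{2d}$ with distortion at most $\sqrt2\,(4\mathrm em)^{128}$.
\end{corollary}
\begin{proof}
The map $x\mapsto(x_+,(-x)_+)$ has distortion at most $\sqrt2$. Its image is an orthant space of dimension $d$ with $2^d\binom md\le(2\mathrm em/d)^d$ orthants.
\end{proof}

\subsection{Higher Dimensions}

Away from the critical dimension, a linear map suffices. We include the usual net argument~\cite{BDDW,BD} in the form that we need.

\begin{proposition}\label{prop:gaussian}
If $n\ge4d$, every orthant space of dimension $d$ with $V$ orthants embeds linearly in $\R^n$ with distortion at most $800\,V^{6/n}$.
\end{proposition}
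\begin{proof}
Put $W=V^{1/n}$ and $\varepsilon=1/(100W^5)$. Differences of points lie in at most $W^{2n}$ subspaces, each of dimension at most $n/2$. Let $A:\R^E\to\R^n$ have independent centered Gaussian entries of variance $1/n$.

On a fixed one of these subspaces, the norm of $A$ exceeds $2+t$ with probability at most $\exp(-nt^2/2)$, by~\cite[Theorem~II.13]{DS}. Taking $t=2W$, all these norms are at most $4W$, except with probability at most $W^{2n}\exp(-2nW^2)\le\mathrm e^{-2n}$.

In the unit sphere of each subspace, choose an $\varepsilon/(8W)$-net with at most $(17W/\varepsilon)^{n/2}$ points. For a unit vector $v$, the Chernoff bound shows that $\|Av\|\le\varepsilon$ has probability at most $(\mathrm e\varepsilon^2)^{n/2}$. This happens at some net point with probability at most $(17\mathrm eW^5\varepsilon)^{n/2}<1/2$. So, for some $A$, we have $\varepsilon/2\le\|Av\|\le4W$ on all these spheres. The distortion is at most $8W/\varepsilon$.
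\end{proof}

\section{The Conditioning Theorem}

We can now combine the obstructions with the constructions.

\begin{theorem}[Regular Systems on Tree Space]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $d,n\ge1$.
\begin{enumerate}[(a)]
\item Let $\xbar\in\T_d$ have $d-k$ interior edges. A regular system of $n$ equations exists on some neighborhood of $\xbar$ if and only if $n\ge d+k$. In that case, it can be chosen with condition number at most $C(k+1)^{256}$.
\item If $n\ge2d$, then
\begin{equation*}
  \tfrac13\,(d/4)^{d/(8n)}\le\kappa_n(d)\le C\,d^{\,Cd/n},
\end{equation*}
and the upper bound holds for a system defined on all of $\T_d$.
\item There is no strongly inversely compatible map $\T_d\times\T_d\to\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
A regular system is continuous, and it is locally injective by~\eqref{eq:colip}. So Proposition~\ref{prop:dimension} gives the necessity in (a).

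For sufficiency, we may take $n=d+k$, since further coordinates of an embedding can be set to zero. If $k=0$, apply Lemma~\ref{lem:inverse} to the edge lengths near $\xbar$. If $k\ge1$, the product of the tree spaces in~\eqref{eq:local} is an orthant space of dimension $k$ with at most $(3k)^k$ orthants. By Theorem~\ref{thm:embedding}, it has an embedding in $\R^{2k}$ that multiplies Euclidean distances by factors in $[1,(6k^2)^{128}]$. Take its product with the identity of $\R^{d-k}$, and multiply by $\sqrt2$. By~\eqref{eq:sqrt2}, this gives a noncontracting $\sqrt2(6k^2)^{128}$-Lipschitz map on a bounded neighborhood of $\xbar$. Lemma~\ref{lem:inverse} completes the proof of (a).

For (b), we use Proposition~\ref{prop:distortion}. The lower bound is then Proposition~\ref{prop:packing}. If $2d\le n<4d$, Theorem~\ref{thm:embedding} and~\eqref{eq:sqrt2} give an embedding with distortion at most
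\begin{equation*}
  \sqrt2\,(6d^2)^{128}\le\sqrt2\cdot6^{128}\,d^{1024d/n}.
\end{equation*}
If $n\ge4d$, Proposition~\ref{prop:gaussian} and~\eqref{eq:sqrt2} give distortion at most $800\sqrt2\,(3d)^{6d/n}$, which also has the required form.

Part (c) follows from Lemma~\ref{lem:basic} and Proposition~\ref{prop:strong}.
\end{proof}

\begin{remark}
Since $\kappa_n(d)\ge1$, part (b) says that $1+\log\kappa_n(d)$ and $1+(d\log d)/n$ agree up to absolute factors for all $n\ge2d$. Thus no regular system exists on $\T_d$ for $n=2d-1$, while the condition number is already polynomial for $n=2d$. As $d\to\infty$, a number of equations of order $d\log d$ is necessary and sufficient to keep it bounded.
\end{remark}

\begin{remark}\label{rem:hypotheses}
The bound $n\ge d+k$ needs both continuity and uniformity. With $A=\emptyset$ and $n=d$, Lemma~\ref{lem:inverse} gives a discontinuous map that satisfies all the other conditions. As for uniformity, let $F(x)=(\dist(x,\xbar),0,\dots,0)\in\R^d$. Applying the lemma to the restriction of $F$ to $\{x,\xbar\}$ gives a map $H_x$ with $\||H_x^-\||\le1$ and $H_x(x,\xbar)=F(\xbar)-F(x)$. So the pointwise hypotheses of~\cite[Theorem~4.5]{Pinta} can hold with $n=d$, although this Newton differential is built from the root.
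\end{remark}

\begin{remark}
By (c), the hypotheses of~\cite[Theorem~5.6]{Pinta} are never satisfied with ambient space $\T_d$. Near a nonbinary tree, merely dropping strong inverse compatibility cannot give an existence theorem for Lipschitz regular systems. There $n>d$, so the image of $F$ has measure zero. For almost every $v\in\R^n$, however small, $F-v$ has the same Newton differential as $F$ and has no root.
\end{remark}

\section{An Example}

The embedding yields Newton-type iterations on $\T_d$ whose definition does not involve the root. By Theorem~\ref{thm:embedding} and~\eqref{eq:sqrt2}, there is a noncontracting $D$-Lipschitz map $\Phi:\T_d\to\R^{2d}$ with $D=\sqrt2(6d^2)^{128}$. Let $\pi$ be its left inverse from Lemma~\ref{lem:inverse}. Let $f:\R^{2d}\to\R^{2d}$ have an invertible, $\ell$-Lipschitz derivative, with $\ell>0$ and $\|f'(v)^{-1}\|\le\Omega$ for all $v$. Put $F=f\circ\Phi$ and
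\begin{align*}
  H_x(y,z)&=f'(\Phi(x))\big(\Phi(z)-\Phi(y)\big),\\
  H_x^-(y,v)&=\pi\big(\Phi(y)+f'(\Phi(x))^{-1}v\big).
\end{align*}
Then $\||H_x^-\||\le\Omega$, and Taylor's formula gives
\begin{equation*}
  \|F(y)-F(x)-H_x(x,y)\|\le\tfrac12\ell D^2\dist(x,y)^2.
\end{equation*}
So $F$ is a regular system on $\T_d$ with the least possible number of equations.

Suppose that $F(\xbar)=0$. Applying~\eqref{eq:compatible} with $y=\xbar$, $v=-F(x)$ and $w=0$, we see that the step $x^+=H_x^-(x,-F(x))$ satisfies
\begin{equation*}
  \dist(x^+,\xbar)\le\tfrac12\Omega\ell D^2\dist(x,\xbar)^2.
\end{equation*}
The iteration therefore converges quadratically from every tree at distance less than $2/(\Omega\ell D^2)$ from the root. This radius does not depend on the shape of $\xbar$ or on the length of its shortest edge.

\section{Conclusions and Limitations}

For regular systems on tree space, we have determined the least number of equations exactly. On the whole space, we have also determined the best condition number, up to constant factors and a constant in the exponent. We made no attempt to optimize the exponent $128$, and the exact growth of $\kappa_{2d}(d)$ remains open. We also do not know whether a linear map in the split coordinates can have polynomial distortion at $n=2d$.

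The upper bounds are existence results. The embedding involves maxima over flags, and the quasi-inverse comes from an extension theorem, so we do not claim that either can be evaluated efficiently. The lower bounds concern regular systems and, by Remark~\ref{rem:hypotheses}, do not extend to the pointwise theory. They also do not exclude fast methods that first identify the shape of the solution and then work inside one orthant. Finally, we have not treated the wald space~\cite{Wald}, which is the model of phylogenetic trees cited in~\cite{Pinta} and carries a different metric.

\begin{thebibliography}{99}

\bibitem{AGPS} N.~Amenta, M.~Godwin, N.~Postarnakevich, and K.~St.~John. Approximating geodesic tree distance. \emph{Inform. Process. Lett.} 103 (2007), 61--65.

\bibitem{Assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

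\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28 (2008), 253--263.

\bibitem{BHV} L.~J.~Billera, S.~P.~Holmes, and K.~Vogtmann. Geometry of the space of phylogenetic trees. \emph{Adv. in Appl. Math.} 27 (2001), 733--767.

\bibitem{BFJ} L.~Birbrair, A.~Fernandes, and Z.~Jelonek. On the extension of bi-Lipschitz mappings. \emph{Selecta Math.} 27 (2021).

\bibitem{BD} T.~Blumensath and M.~E.~Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. \emph{IEEE Trans. Inform. Theory} 55 (2009), 1872--1882.

\bibitem{BGMV} P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek, and N.~Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

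\bibitem{GG} M.~Gromov and L.~Guth. Generalizations of the Kolmogorov--Barzdin embedding estimates. \emph{Duke Math. J.} 161 (2012), 2549--2603.

\bibitem{vK} E.~R.~van Kampen. Komplexe in euklidischen R\"aumen. \emph{Abh. Math. Sem. Univ. Hamburg} 9 (1933), 72--78.

\bibitem{LS} U.~Lang and V.~Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. \emph{Geom. Funct. Anal.} 7 (1997), 535--560.

\bibitem{Wald} J.~Lueg, M.~K.~Garba, T.~M.~W.~Nye, and S.~F.~Huckemann. Wald space for phylogenetic trees. In \emph{Geometric Science of Information}, Springer, 2021.

\bibitem{Matousek} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem{McShane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{Ostrand} P.~A.~Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71 (1965), 619--622.

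\bibitem{Pinta} T.~Pinta. A Newton-Kantorovich inverse function theorem in quasi-metric spaces. arXiv:2510.23431 (2025).

\bibitem{Smith} M.~R.~Smith. Robust analysis of phylogenetic tree space. \emph{Syst. Biol.} 71 (2022), 1255--1270.

\bibitem{SS} D.~Speyer and B.~Sturmfels. The tropical Grassmannian. \emph{Adv. Geom.} 4 (2004), 389--411.

\end{thebibliography}

\end{document}
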